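# A Short Proof of Computational Sufficiency for Joint Multiple Matrix Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Sasan & Vu that one thresholding operation is computationally sufficient for a large family of joint estimators of sparse symmetric matrices. The family contains group and fused versions of Graphical Lasso, sparse PCA, and sparse covariance estimation. The original proof checks the hypotheses of an abstract projection theorem, using group majorization, the cut polytope, and convex duality. We derive the full theorem from one inequality, which compares the losses for the original and reduced data term by term. The argument takes less than a page and uses only the definition of convexity and Hölder's inequality.

## 1 Introduction

When the same variables are measured in several related populations, it is natural to estimate their covariance or precision matrices together. A sparsity penalty keeps each estimate interpretable, and a fusion penalty shares information among them. The resulting optimization problems are large, so it is valuable to know in advance which entries can be set to zero.

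Screening rules supply this information. For Graphical Lasso, Witten et al. (2011) and Mazumder & Hastie (2012) showed that thresholding the input reveals the diagonal blocks of the solution. Danaher et al. (2014) and Yang et al. (2015) obtained such rules for several precision matrices at once. These arguments examine optimality conditions specific to the log-determinant loss.

Vu (2018) traced the phenomenon to a symmetry of the loss and introduced computational sufficiency to describe reductions shared by many estimators. Sasan & Vu extended that theory to multiple matrices coupled by a fusion penalty. Their Theorem 3.3 is the subject of this paper. Its proof, the only one we know of, invokes a projection theorem and three lemmas of Vu (2018), together with a dual description of each penalty.

The theorem is due to Sasan & Vu, and the insight that sign symmetry drives it is due to Vu (2018). We also borrow two techniques. Writing the block diagonal part of a matrix as an average of its conjugates is the classical pinching argument (see Bhatia, 2000). Proving a screening rule by comparing the loss at a matrix with the loss at its block diagonal part appears in Tan et al. (2014, proof of Theorem 1), who handle the log-determinant by Fischer's inequality; see also Mohan et al. (2014). Our contribution is to arrange this comparison symmetrically in the original and reduced data, so that it yields the whole theorem directly.

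### 1.1 Contributions

1. We prove one inequality, (3.2), in which the original and reduced data are interchangeable.
2. We apply it twice to obtain the theorem for every generator and both classes of penalties. No earlier result on screening or computational sufficiency is used.
3. We check explicitly that the reduced problem has a solution whenever the original does, and that the recovery map depends on the reduced data alone.

Section 2 describes the estimators, Section 3 states the theorem, and Section 4 compares the two proofs. Appendix A contains the complete proof.

**Notation** Let $\mathcal X$ be the space of $K$-tuples of real symmetric $d\times d$ matrices. For $\mathbb X\in\mathcal X$, the $k$th matrix is $\mathbb X^{(k)}$, and $\mathbb X_{ij}\in\mathbb R^K$ collects the $K$ entries in position $(i,j)$. Inner products are entrywise, $\|\cdot\|_q$ is the vector $L_q$ norm, and $\|\theta\|_{1,1}=\sum_{i,j}|\theta_{ij}|$. An operator applied to a set means the image of that set.

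## 2 Joint Estimators of Multiple Matrices

This section recalls the family studied by Sasan & Vu and regroups its loss by matrix position. Fix $\lambda_1,\lambda_2\ge0$ throughout.

### 2.1 Sparsity and Fusion Penalties

The fusion penalty is either the *Generalized Lasso* penalty $\mathcal P(\Theta)=\sum_{i,j}\|B\Theta_{ij}\|_1$, for a matrix $B$ with $K$ columns, or the *Group Lasso* penalty $\mathcal P(\Theta)=\sum_{i,j}\|\Theta_{ij}\|_q$, for $q\in[1,\infty]$. Including the sparsity penalty, the total charge at one position is, respectively,

$$
p(y)=\lambda_1\|y\|_1+\lambda_2\|By\|_1
\qquad\text{or}\qquad
p(y)=\lambda_1\|y\|_1+\lambda_2\|y\|_q .
$$

In both cases $p\ge0$ and $p(0)=0$.

### 2.2 Estimators with Invariant Generators

A *generator* is a proper closed convex function $A$ from symmetric $d\times d$ matrices to $\mathbb R\cup\{+\infty\}$. It determines the loss

$$
\begin{aligned}
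\mathcal L(\mathbb X,\Theta)
&=\sum_{k}\Big[A(\Theta^{(k)})-\langle\mathbb X^{(k)},\Theta^{(k)}\rangle+\lambda_1\|\Theta^{(k)}\|_{1,1}\Big]+\lambda_2\mathcal P(\Theta)\\
&=\sum_{k}A(\Theta^{(k)})+\sum_{i,j}\Big[p(\Theta_{ij})-\langle\mathbb X_{ij},\Theta_{ij}\rangle\Big].
\end{aligned}
\tag{2.1}
$$

**Definition 2.1.** The family $\mathcal M_{\mathcal P}(\lambda_1,\lambda_2)$ contains the set-valued estimator

$$
T(\mathbb X)=\operatorname*{arg\,min}_{\Theta\in\mathcal X}\mathcal L(\mathbb X,\Theta)
$$

for each generator satisfying $A(D\theta D)=A(\theta)$ for all $\theta$ and all diagonal matrices $D$ with diagonal entries $\pm1$.

The set $T(\mathbb X)$ may have many elements. It may also be empty, as when $d=K=1$, $A=0$, $\lambda_2=0$, and $\mathbb X>\lambda_1$.

## 3 A Computationally Sufficient Reduction

We first recall what a reduction must achieve, then state the theorem, and finally specify the graphs on which it depends.

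### 3.1 Computational Sufficiency

**Definition 3.1** (Vu, 2018). A map $R$ on $\mathcal X$ is *computationally sufficient* for a family $\mathcal M$ of set-valued estimators if every $T\in\mathcal M$ admits a set-valued map $f_T$ such that, for all $\mathbb X\in\mathcal X$,

$$
f_T(R(\mathbb X))\subseteq T(\mathbb X),
\qquad\text{and}\qquad
T(\mathbb X)\ne\emptyset\implies f_T(R(\mathbb X))\ne\emptyset .
$$

### 3.2 Thresholding Transfers Solutions

Section 3.3 assigns to each input $\mathbb X$ a graph $\mathcal G(\mathbb X)$ on $\{1,\dots,d\}$. The graph depends on the penalty but not on the generator.

**Definition 3.2.** The *joint single-linkage thresholding operator* $Q_{\mathbb X}:\mathcal X\to\mathcal X$ is

$$
(Q_{\mathbb X}\Theta)_{ij}=
\begin{cases}
\Theta_{ij}&\text{if $i$ and $j$ are in the same connected component of }\mathcal G(\mathbb X),\\
0&\text{otherwise.}
\end{cases}
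$$

Sasan & Vu denote this operator by $\mathrm{SLT}_{\mathcal P}(\mathbb X,\lambda_1,\lambda_2)$.

**Theorem 3.3** (Sasan & Vu). *Let $R(\mathbb X)=Q_{\mathbb X}\mathbb X$. For every $T\in\mathcal M_{\mathcal P}(\lambda_1,\lambda_2)$ and $\mathbb X\in\mathcal X$,*

$$
\widehat\Theta\in T(R(\mathbb X))\implies Q_{\mathbb X}\widehat\Theta\in T(\mathbb X).
\tag{3.1}
$$

*Moreover, $R$ is computationally sufficient for $\mathcal M_{\mathcal P}(\lambda_1,\lambda_2)$, with $f_T(R(\mathbb X))=Q_{\mathbb X}T(R(\mathbb X))$.*

The proof in Appendix A rests on the following inequality, where $Q=Q_{\mathbb X}$:

$$
\boxed{\;\mathcal L(\mathbb Y,Q\Theta)\le\mathcal L(\mathbb Z,\Theta)
\quad\text{for all }\Theta\in\mathcal X\text{ and all }\mathbb Y,\mathbb Z\in\{\mathbb X,R(\mathbb X)\}.\;}
\tag{3.2}
$$

In words, thresholding a candidate never increases its loss, even if we switch between the original and reduced data at the same time. Two further consequences follow at once.

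**Shared solutions** The proof gives $QT(\mathbb Z)\subseteq T(\mathbb Y)$ for all four choices of $(\mathbb Y,\mathbb Z)$. Applying $Q$ to these inclusions and using $Q^2=Q$, we obtain

$$
QT(\mathbb X)=QT(R(\mathbb X))\subseteq T(\mathbb X)\cap T(R(\mathbb X)).
$$

This is the entire conclusion that the projection theorem supplies in the original proof.

**Approximate solutions** Taking infima in (3.2), in both directions, shows that the two problems have the same optimal value. By (3.2) again, if $\Theta$ is within $\varepsilon$ of that value for the reduced data, then $Q\Theta$ is within $\varepsilon$ of it for the original data.

### 3.3 The Graph for Each Penalty

Distinct vertices $i$ and $j$ are nonadjacent in $\mathcal G(\mathbb X)$ exactly when $\mathbb X_{ij}$ is *negligible*, as defined by the following tests from Section 3.3 of Sasan & Vu.

**Group Lasso** Let $1/q+1/r=1$. A vector $x\in\mathbb R^K$ is negligible if

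$$
\|u\|_r\le\lambda_2,\qquad\text{where }u_k=\max(|x_k|-\lambda_1,0).
\tag{3.3}
$$

Stating the test with a norm covers the endpoint $r=\infty$.

**Generalized Lasso** A vector $x\in\mathbb R^K$ is negligible if

$$
\langle x,y\rangle\le p(y)\qquad\text{for all }y\in\mathbb R^K.
\tag{3.4}
$$

Under either test, the zero vector is negligible.

## 4 Discussion

The table lists what replaces each step of the original proof. Results of Vu (2018) are numbered as they are cited by Sasan & Vu.

| Step | Original proof | Present proof |
|---|---|---|
| Control the generator | Orbitopes, group majorization, the cut polytope, and the ultrametric inequality (Vu's Lemmas 4 and 5) | One average, (A.1) |
| Control the penalty | Support sets, Minkowski sums, and dual invariance (Vu's Lemma 3) | $p\ge0$ and $p(0)=0$ |
| Use the Group Lasso test | Construction of dual vectors | Hölder's inequality, (A.2) |
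| Use the Generalized Lasso test | Fenchel–Moreau theorem | The test as stated |
| Transfer minimizers | Projection theorem (Vu's Theorem 2) | One line, (A.3) |

The average (A.1) is a concrete form of Vu's averaging condition. The remaining savings have two sources. First, (3.4) already says that a discarded term of the loss is nonnegative, so there is no need to translate it into membership of a dual set. Second, the reduced data pass the same test as the original data at every discarded position. One comparison therefore does the work of both dual feasibility and dual invariance.

**Scope of the argument.** The proof does not use closedness of $A$, existence or uniqueness of minimizers, or the full row rank that Sasan & Vu assume for $B$. It does use the fact that the penalty is a sum over positions. Vu's projection theorem covers other groups and penalties as well, and we make no claim to replace it in that generality.

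## References

R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107(7):602–608, 2000.

P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76(2), 2014. arXiv:1111.0324.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13, 2012. arXiv:1108.3829.

K. Mohan, P. London, M. Fazel, D. Witten, and S.-I. Lee. Node-based learning of multiple Gaussian graphical models. *Journal of Machine Learning Research*, 15, 2014. arXiv:1303.5145.

P. Sasan and V. Q. Vu. Computationally sufficient reductions for joint multiple matrix estimators with sparsity and fusion. https://openreview.net/forum?id=KK9RHgSbdp.

K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel, and D. Witten. Learning graphical models with hubs. *Journal of Machine Learning Research*, 15, 2014. arXiv:1402.7349.

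V. Q. Vu. Group invariance and computational sufficiency. arXiv:1807.05985, 2018.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20(4), 2011.

S. Yang, Z. Lu, X. Shen, P. Wonka, and J. Ye. Fused multiple graphical lasso. *SIAM Journal on Optimization*, 25(2), 2015. arXiv:1209.2139.

## A Proof of Theorem 3.3

Fix $T$ and $\mathbb X$, write $Q=Q_{\mathbb X}$, and let $\mathbb Y,\mathbb Z\in\{\mathbb X,R(\mathbb X)\}$. Part 1 proves (3.2), Part 2 transfers minimizers, and Part 3 constructs $f_T$.

### A.1 Part 1: Comparing the losses

We compare $\mathcal L(\mathbb Y,Q\Theta)$ with $\mathcal L(\mathbb Z,\Theta)$ term by term, using the second line of (2.1).

**Generator terms** Give each component of $\mathcal G(\mathbb X)$ an independent fair sign, and let $D$ be the diagonal matrix whose entry $D_{ii}$ is the sign of the component containing $i$. Then $\operatorname{E}[D_{ii}D_{jj}]$ is $1$ if $i$ and $j$ share a component and $0$ otherwise. Hence $(Q\Theta)^{(k)}=\operatorname{E}[D\Theta^{(k)}D]$. This is a finite average, so convexity and invariance give

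$$
A\big((Q\Theta)^{(k)}\big)\le\operatorname{E}\big[A(D\Theta^{(k)}D)\big]=A(\Theta^{(k)}).
\tag{A.1}
$$

**Positions within a component** Here $(Q\Theta)_{ij}=\Theta_{ij}$ and $\mathbb Y_{ij}=\mathbb Z_{ij}$, so the two $(i,j)$ terms are equal.

**Positions between components** Here $(Q\Theta)_{ij}=0$, so the $(i,j)$ term of $\mathcal L(\mathbb Y,Q\Theta)$ is zero. The corresponding term of $\mathcal L(\mathbb Z,\Theta)$ is $p(y)-\langle x,y\rangle$, with $x=\mathbb Z_{ij}$ and $y=\Theta_{ij}$. The vector $x$ is negligible, because it equals $0$ or $\mathbb X_{ij}$, and $i$ and $j$ are nonadjacent. The term is therefore nonnegative. For the Generalized Lasso this is (3.4). For the Group Lasso, take $u$ as in (3.3). Then $|x_k|\le\lambda_1+u_k$, and Hölder's inequality gives

$$
\langle x,y\rangle\le\lambda_1\|y\|_1+\|u\|_r\|y\|_q\le p(y).
\tag{A.2}
$$

Summing over all terms proves (3.2).

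### A.2 Part 2: Transferring minimizers

Let $\widehat\Theta\in T(\mathbb Z)$. For every $\Theta\in\mathcal X$,

$$
\mathcal L(\mathbb Y,Q\widehat\Theta)
\le\mathcal L(\mathbb Z,\widehat\Theta)
\le\mathcal L(\mathbb Z,Q\Theta)
\le\mathcal L(\mathbb Y,\Theta).
\tag{A.3}
$$

The three steps use (3.2), the optimality of $\widehat\Theta$, and (3.2) with $\mathbb Y$ and $\mathbb Z$ exchanged. Thus $QT(\mathbb Z)\subseteq T(\mathbb Y)$. Taking $(\mathbb Y,\mathbb Z)=(\mathbb X,R(\mathbb X))$ proves (3.1). The opposite choice shows that $T(R(\mathbb X))$ is nonempty whenever $T(\mathbb X)$ is.

### A.3 Part 3: The recovery map

Passing from $\mathbb X$ to $R(\mathbb X)$ only replaces some negligible vectors by the negligible vector $0$. So the graph is unchanged, and $Q_{R(\mathbb X)}=Q_{\mathbb X}$. Define $f_T(\mathbb U)=Q_{\mathbb U}T(\mathbb U)$ for $\mathbb U\in\mathcal X$. Then

$$
f_T(R(\mathbb X))=Q_{\mathbb X}T(R(\mathbb X)).
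$$

By Part 2, this set is contained in $T(\mathbb X)$ and is nonempty whenever $T(\mathbb X)$ is. Both requirements of Definition 3.1 hold. $\qquad\blacksquare$
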